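\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb}

\newcounter{resultcounter}
\newtheorem{lem}[resultcounter]{Lemma}
\newtheorem{prop}[resultcounter]{Proposition}
\newtheorem{rem}[resultcounter]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[A recursion for the singularity probability]{A one-step recursion for the singularity of random matrices with independent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Bruneau and Germinet proved that an $n$ by $n$ real matrix with independent, uniformly non-degenerate entries is singular with probability $O(1/\sqrt n)$. We give a short, self-contained proof, assuming only that the entries are independent and have no atom of mass larger than $1-\rho$, for a fixed $\rho>0$. The main observation is that, given that a prescribed cofactor vanishes, the matrix is still invertible with probability bounded below. This yields a one-step recursion in $n$, and removes the usual estimate on sparse null vectors.
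\end{abstract}

\maketitle

\section{Introduction}

Throughout, $M_n=(a_{ij})$ is an $n\times n$ matrix of independent real random variables, whose laws may depend on $i$, $j$ and $n$. We fix $\rho\in\,]0,1[$ and make the following assumption.
\begin{itemize}
\item[(A)] \emph{For all $i,j$ and all $x\in\R$, one has $\P(a_{ij}=x)\le 1-\rho$.}
\end{itemize}
Bruneau and Germinet \cite{BG} work under a hypothesis (H), which asks for numbers $x_{ij}^-<x_{ij}^+$ such that the events $\{a_{ij}<x_{ij}^-\}$ and $\{a_{ij}>x_{ij}^+\}$ both have probability larger than $\rho$. The event $\{a_{ij}=x\}$ is disjoint from at least one of these, so (H) implies (A). Their result is therefore contained in the following statement.

\begin{prop}\label{prop}
If the entries of $M_n$ are independent and satisfy \emph{(A)}, then for every $n\ge1$
$$
\P(M_n\text{ is singular})\le\frac{1}{\rho\,c^2\sqrt n},
\qquad\text{where}\quad
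c=\rho\prod_{d=1}^\infty\bigl(1-(1-\rho)^d\bigr).
$$
\end{prop}

The constant $c$ is positive because $\sum_d(1-\rho)^d$ converges.

For identically distributed non-degenerate entries, Koml\'os \cite{Ko1,Ko2} proved that the singularity probability tends to zero, and he later obtained the rate $n^{-1/2}$ in the Bernoulli case (see \cite{Bo}). The decay is now known to be exponential: see \cite{KKS,Ti} for random signs and \cite{BVW,HKS} for general entries. So only the proof of Proposition~\ref{prop} is at issue here.

The short proofs of the rate $n^{-1/2}$ that we know of share one plan. One first shows that, with high probability, no linear relation involves fewer than $\alpha n$ rows or columns. This takes a union bound over supports, an entropy estimate and a suitable choice of $\alpha$. One then applies a Littlewood--Offord inequality \cite{Er} to a normal vector with large support, and sums over the rows or columns. In \cite{BG} this is done with the strong rank, a Bernoulli decomposition of the entries and an extension of Sperner's lemma. The most economical version known to us is that of Ferber, Kwan and Sauermann \cite[Sections 2 and 3]{FKS}, which is written for identically distributed rows and comes from an argument of Rudelson and Vershynin \cite{RV}.

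The aim of this note is to show that the first step of that plan can be dropped. Let $s_n$ be the supremum of $\P(M_n\text{ is singular})$ over all $n\times n$ matrices with independent entries satisfying (A). By asking only whether one cofactor vanishes, we prove that
\begin{equation}\label{rec}
s_n\le(1-c)\,s_{n-1}+\frac1{\rho\sqrt n},\qquad n\ge2.
\end{equation}
We never need to know that a null vector has large support, so there are no subsets to count and no parameters to choose. The last term of \eqref{rec} comes from one use of the Cauchy--Schwarz inequality, which replaces both the Bernoulli decomposition and Sperner's lemma. No outside result is needed. The price is a constant that grows quickly as $\rho\to0$; as in \cite{BG}, we regard $\rho$ as fixed.

Several ingredients have earlier sources. Adding one row and one column at a time goes back to \cite{Ko1}. It is also the scheme of Costello, Tao and Vu \cite{CTV}, who still exclude short relations separately. The closest work is that of Hunter, Kwan and Sauermann \cite{HKS}, who also bound a worst-case probability recursively, without studying null vectors, and who use the same infinite product. Their recursion gives exponential decay, but it involves all smaller dimensions and rests on a relative anticoncentration inequality derived from a theorem of Kesten. Inequality \eqref{odl} below is Odlyzko's \cite{Od}. The proof of Lemma~\ref{lem:sign} adapts the standard bound on the total influence of a monotone Boolean function \cite[Section 2.3]{OD}; for earlier uses of influences in Littlewood--Offord problems, see \cite{MNV,FKSp}. What we have not found elsewhere is Lemma~\ref{lem:repair} and the resulting recursion \eqref{rec}.

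\section{Proof}

Let $n\ge2$, and let $M_n$ have independent entries satisfying (A). Denote its rows by $R_1,\dots,R_n$. Let $B_j$ be the matrix obtained by deleting the last row and the $j$th column, and let $C_j=(-1)^{n+j}\det B_j$ be the corresponding cofactor. Thus
$$
D:=\det M_n=\sum_{j=1}^n a_{nj}C_j .
$$
We split the event $\{D=0\}$ according to whether $C_j$ vanishes. The first lemma treats the case where it does. The idea is that one entry of the deleted column can destroy the first linear relation among the rows of $B_j$, and that the later rows are independent of all this.

\begin{lem}\label{lem:repair}
For every $j$, one has $\P(D=0,\ C_j=0)\le(1-c)\,\P(C_j=0)$.
\end{lem}

\begin{proof}
If $V\subset\R^n$ is a fixed subspace of dimension $m$, then for every $i$
\begin{equation}\label{odl}
\P(R_i\in V)\le(1-\rho)^{n-m}.
\end{equation}
Indeed, there is a set of $m$ coordinates whose values determine a vector of $V$. Given these coordinates of $R_i$, each of the other $n-m$ must take a prescribed value.

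For $1\le k\le n-1$, let $E_k$ be the event that row $k$ is the first row of $B_j$ to lie in the span of the preceding ones (the empty span being $\{0\}$). These events partition $\{C_j=0\}$, and $E_k$ depends only on the first $k$ rows of $B_j$. Let $F_i$ be the event that $R_1,\dots,R_i$ are linearly independent, so that $F_n=\{D\ne0\}$.

Condition on all entries except $a_{kj}$, and suppose that $E_k$ holds. The first $k-1$ rows of $B_j$ are linearly independent, hence so are $R_1,\dots,R_{k-1}$. Moreover, row $k$ of $B_j$ is a linear combination of the preceding ones in exactly one way, so exactly one value of $a_{kj}$ puts $R_k$ in the span of $R_1,\dots,R_{k-1}$. By (A),
$$
\P(E_k\cap F_k)\ge\rho\,\P(E_k).
$$
For $k<i\le n$, the event $E_k\cap F_{i-1}$ is determined by $R_1,\dots,R_{i-1}$. Conditioning on these rows and applying \eqref{odl} to their span gives
$$
\P(E_k\cap F_i)\ge\bigl(1-(1-\rho)^{n-i+1}\bigr)\,\P(E_k\cap F_{i-1}).
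$$
Hence $\P(E_k\cap F_n)\ge c\,\P(E_k)$. Summing over $k$, we obtain $\P(D\ne0,\ C_j=0)\ge c\,\P(C_j=0)$, which is the claim.
\end{proof}

The second lemma treats the other case, on average over $j$.

\begin{lem}\label{lem:sign}
One has $\sum_{j=1}^n\P(D=0,\ C_j\ne0)\le\sqrt n/\rho$.
\end{lem}

\begin{proof}
Let $(a_1',\dots,a_n')$ be a copy of $R_n$ independent of $M_n$. With the convention $\sgn0=0$, set
$$
D_j=D+(a_j'-a_{nj})C_j,\qquad \xi_j=\sgn(D-D_j).
$$
Thus $D_j$ is the determinant obtained on replacing $a_{nj}$ by $a_j'$. Given $R_1,\dots,R_{n-1}$, the variables $\xi_j=\sgn\bigl((a_{nj}-a_j')C_j\bigr)$ are independent, centered and bounded by $1$ in absolute value. So $\E\bigl[(\sum_j\xi_j)^2\bigr]\le n$, and by the Cauchy--Schwarz inequality
\begin{equation}\label{cs}
\sum_{j=1}^n\E[\xi_j\sgn D]\le\sqrt n .
\end{equation}

Exchanging $a_{nj}$ and $a_j'$ preserves the joint law of all the variables, swaps $D$ and $D_j$, and changes the sign of $\xi_j$. Since $\sgn$ is non-decreasing, it follows that
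\begin{align*}
2\,\E[\xi_j\sgn D]&=\E\bigl[\xi_j(\sgn D-\sgn D_j)\bigr]=\E\,\bigl|\sgn D-\sgn D_j\bigr|\\
&\ge\P(D=0,\ D_j\ne0)+\P(D\ne0,\ D_j=0)\\
&=2\,\P(D=0,\ D_j\ne0).
\end{align*}
Finally, conditioning on $M_n$ and applying (A) to $a_j'$, we get
$$
\P(D=0,\ D_j\ne0)=\P(D=0,\ C_j\ne0,\ a_j'\ne a_{nj})\ge\rho\,\P(D=0,\ C_j\ne0).
$$
Together with \eqref{cs}, these two bounds prove the lemma.
\end{proof}

\begin{rem}
When few cofactors are non-zero, the conditional probability that $D=0$ may be large, but few indices $j$ then contribute to the sum in Lemma~\ref{lem:sign}. This is why sparse normal vectors need no separate treatment.
\end{rem}

\begin{proof}[\bf Proof of Proposition~\ref{prop}]
Let $n\ge2$. By Lemma~\ref{lem:sign}, there is a deterministic index $j$ such that $\P(D=0,\ C_j\ne0)\le1/(\rho\sqrt n)$. The entries of $B_j$ are independent and satisfy (A), so $\P(C_j=0)\le s_{n-1}$. Lemma~\ref{lem:repair} then gives
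$$
\P(D=0)=\P(D=0,\ C_j=0)+\P(D=0,\ C_j\ne0)\le(1-c)\,s_{n-1}+\frac1{\rho\sqrt n},
$$
which proves \eqref{rec}. We iterate, starting from $s_1\le1\le1/\rho$. Since $n/(n-k)\le k+1$ for $0\le k\le n-1$, we conclude that for every $n\ge 1$
\[
s_n\le\sum_{k=0}^{n-1}\frac{(1-c)^k}{\rho\sqrt{n-k}}
\le\frac1{\rho\sqrt n}\sum_{k=0}^\infty(k+1)(1-c)^k=\frac1{\rho\,c^2\sqrt n}.\qedhere
\]
\end{proof}

\end{document}
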